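\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{theoremi}{Theorem (informal)}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\Vall}{\mathcal V_{\mathrm{all}}}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\unif}{\mathrm{unif}}

\title{Optimal Offline RL without Completeness:\\ One Lagrange Multiplier Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

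\begin{abstract}
Under partial data coverage, offline reinforcement learning (RL) is known to attain the optimal $1/\sqrt N$ rate when the critic class contains a witness for every candidate solution. Guarantees that assume only a fixed number of realizable functions are slower or depend on an action gap. We show that a single witness suffices, namely the Lagrange multiplier of the convex program that the algorithm solves. Suppose that this function and the optimal importance weight are realizable. We obtain the $1/\sqrt N$ rate for arbitrary finite classes and for kernel classes, with no gap assumption, when the data cover the optimal policy restarted from a data state. Under ordinary single-policy concentrability, we obtain $\widetilde O(N^{-1/2})$ for finite-dimensional convex weight classes and $\widetilde O(N^{-2/5})$ for arbitrary finite classes. The main idea is that learning the weights to constant accuracy in the supremum norm is enough to learn a policy to accuracy $1/\sqrt N$. The multiplier depends on the weight class, and a lower bound explains why. No realizability assumption that is invariant under splitting states yields a rate better than $N^{-1/3}$, however many functions it involves. This covers optimal value functions, optimal weights and their standard regularized versions.
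\end{abstract}

\section{Introduction}

Offline RL asks for a good policy given a fixed set of $N$ transitions. A guarantee in a large state space rests on two assumptions: one about which policies the data cover, and one about what the function classes can represent. For coverage, the accepted goal is that the data need only cover one optimal policy \citep{r21}. For representation, the goal is \emph{realizability}, meaning that each class need only contain one target function.

The optimal rate has so far needed more. In the marginalized importance sampling (MIS) formulation, one learns an importance weight $w$ from a class $\cW$ against a critic $v$ from a class $\cV$. \citet{r22} reach the $1/\sqrt N$ rate by adding an augmented Lagrangian term. In bandits they need only realizability. In Markov decision processes (MDPs), their CORAL algorithm needs an auxiliary value function to be realizable \emph{for every} $w\in\cW$. Other results at this rate make similar demands for every weight or every policy \citep{jh20,x21,o23,z23}. We call all of these \emph{completeness} assumptions.

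Without completeness, the guarantees under partial coverage are weaker. The PRO-RL algorithm of \citet{z22} needs two realizable functions and has rate $N^{-1/6}$. Bounds for soft $Q$-learning deteriorate as the temperature vanishes \citep{u23,l26}. Other bounds grow with the inverse of the minimum action gap \citep{cj22,o23,l26}. \citet{r22} leave open whether their strong assumption can be removed while keeping the optimal rate.

\subsection{Contributions and results}

We replace completeness by realizability of one critic. Each of our algorithms solves the empirical version of a concave--convex program over $\cW\times\cV$. We assume that $\cW$ contains the \emph{unregularized} optimal weight. We also assume that $\cV$ contains a dual solution of the population program, which we call a \emph{multiplier}.

\paragraph{General function classes.}
Our main result assumes coverage of one optimal policy, started from either the initial distribution or the data distribution. This restart form of single-policy concentrability also appears in the realizability-only results of \citet{u23} and, in a related form, \citet{o23}.

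\begin{theoremi}
Under restart concentrability, two realizable functions suffice for suboptimality $O(1/\sqrt N)$. The bound is polynomial in the horizon, the weight bound and $\log(|\cW||\cV|)$, and involves no action gap (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\end{theoremi}

The algorithm makes two changes to plain MIS. It regularizes within the function class, by entropy over hypotheses or by weight decay. It then subtracts a constant from the learned weights before forming a policy. Regularization of strength $1/\sqrt N$ determines the weights only up to a constant error, but it does so at every state and action. After the subtraction, this error changes the suboptimality by a constant \emph{factor}.

\paragraph{Concentrability without restarts.}
We next use exactly the coverage assumption of \citet{r22}.

\begin{theoremi}
Under single-policy concentrability, two realizable functions suffice for suboptimality
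\begin{enumerate}[label=(\Roman*),nosep]
\item $\widetilde O(N^{-1/2})$ for finite-dimensional convex $\cW$ and arbitrary finite $\cV$ (Theorem~\ref{thm:lin});
\item $\widetilde O(N^{-2/5})$ for arbitrary finite $\cW$ and $\cV$ (Theorem~\ref{thm:gen}).
\end{enumerate}
\end{theoremi}

We do not know whether the exponent in (II) can be raised to $1/2$.

\paragraph{Lower bound.}
Our multiplier depends on $\cW$, as do the auxiliary functions of CORAL. One might prefer targets determined by the MDP and the data distribution alone, such as $V^\star$ or the saddle point of PRO-RL. We formalize these as \emph{intrinsic} targets.

\begin{theoremi}
Realizability of any collection of intrinsic targets cannot give a rate better than $N^{-1/3}$ with polynomial dependence on the other parameters. This holds under both coverage conditions, and even with trajectory data (Theorem~\ref{thm:lower}).
\end{theoremi}

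Each of our three rates is therefore out of reach for every algorithm that relies only on coverage and targets of this kind.

\section{Background}

\paragraph{Markov decision process.}
Let $M=(\cS,\cA,P,R,\rho,\gamma)$ be a discounted MDP with rewards in $[0,1]$, mean reward $r$ and initial distribution $\rho$. Put $H=1/(1-\gamma)$. The sets $\cS$ and $\cA$ are finite, and their sizes enter none of the upper bounds. Fix a policy $\pi^\star$ that is optimal at every state, with value functions $V^\star$ and $Q^\star$. Let $\gap(s,a)=V^\star(s)-Q^\star(s,a)\ge0$.

For a state distribution $p$, let $d^\pi_p$ be the normalized discounted occupancy of $\pi$ started from $p$. Let $J_p(\pi)=(1-\gamma)\E_p[V^\pi]$ and $J^\star_p=J_p(\pi^\star)$. We omit the subscript when $p=\rho$. The performance difference lemma \citep{kl02} reads
\begin{equation}\label{eq:pdl}
J^\star_p-J_p(\pi)=\E_{d^\pi_p}[\gap(s,a)].
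\end{equation}

\paragraph{Offline reinforcement learning.}
The data are $N\ge2$ independent copies of $z=(s^0,s,a,r,s')$. Here $s^0\sim\rho$ and, independently, $(s,a)\sim\mu$, $r\sim R(s,a)$ and $s'\sim P(\cdot|s,a)$. We write $\hE$ for the sample average and also use $\mu$ for the state marginal. As in \citet{r22}, the conditional $\mu(a|s)$ is known.

\paragraph{Marginalized importance sampling.}
For $w\ge0$, put $w(s)=\sum_a\mu(a|s)w(s,a)$. Let $\pi_w(a|s)=\mu(a|s)w(s,a)/w(s)$, taken to be uniform if $w(s)=0$. With $e_v=r+\gamma Pv-v$, the Lagrangian of the linear program for RL is
\[
L_p(w,v)=(1-\gamma)\E_p[v]+\E_\mu[w\,e_v].
\]
Let $w^\star_p=d^{\pi^\star}_p/\mu$. Assuming that $w^\star_p$ lies in a class includes assuming that this ratio exists. We use two standard identities:
\begin{equation}\label{eq:id}
L_p(w^\star_p,v)=J^\star_p\quad\text{for all }v,\qquad\qquad
L_p(w,V^{\pi_w})=J_p(\pi_w)\quad\text{for all }w\ge0.
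\end{equation}
The first is the Bellman flow equation. The second holds because $e_{V^\pi}=Q^\pi-V^\pi$ has mean zero under $\pi$ at every state.

\paragraph{Offline data coverage assumption.}
Let $\sigma=(\rho+\mu)/2$. The \emph{single-policy} and \emph{restart} concentrability coefficients are
\[
C^\star=\|d^{\pi^\star}_\rho/\mu\|_\infty,\qquad C^\star_\sigma=\|d^{\pi^\star}_\sigma/\mu\|_\infty .
\]
Both involve only $\pi^\star$. Bounding the second is in general the stronger requirement. The two coincide when $\rho=\mu$, and $C^\star_\sigma\le C^\star/b$ when $\rho\ge b\mu$. The estimates $\hat L_\rho$ and $\hat L_\sigma$ replace expectations by sample averages, using $(v(s^0)+v(s))/2$ for $\E_\sigma[v]$.

\paragraph{Function classes and multipliers.}
Weights take values in $[0,B]$ with $B\ge1$, so $B$ bounds the relevant coverage coefficient. The critic class $\cV$ is a finite subset of $\Vall=[-H,H]^{\cS}$. All our objectives $F(w,v)$ are concave and upper semicontinuous in $w$ on a compact convex set. They are convex and continuous in $v$.

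\begin{definition}[Multiplier]
Let $G(v)=\max_wF(w,v)$. A \emph{multiplier} of $F$ is a minimizer of $G$ over $\Vall$. An \emph{$\epsilon$-multiplier} is a $v\in\Vall$ with $G(v)\le\min_{\Vall}G+\epsilon$.
\end{definition}

Let $v_\lambda$ be a multiplier and let $w_\lambda$ maximize $\min_{v\in\Vall}F(\cdot,v)$, where $\lambda$ denotes the regularization strength. By the minimax theorem \citep{s58},
\begin{equation}\label{eq:saddle}
F(w,v_\lambda)\le F(w_\lambda,v_\lambda)\le F(w_\lambda,v)\qquad\text{for all $w$ and all }v\in\Vall .
\end{equation}
For a given $\lambda$, multipliers depend on neither $\cV$ nor the sample. Enlarging $\cV$ therefore preserves their realizability.

\paragraph{Notation.}
The symbol $\lesssim$ hides absolute constants. We write $x_+=\max\{x,0\}$ and $\psi(x)=x-1-\log x$. For a finite class $\cW_0$ and a distribution $\nu\in\Delta(\cW_0)$, let $w_\nu=\sum_{w\in\cW_0}\nu(w)w$.

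\section{General function classes}\label{sec:main}

\subsection{Regularization in the supremum norm}

The behavior regularizer of PRO-RL is strongly convex in $L^2(\mu)$, so it says little about rarely observed states. We ask for curvature in the supremum norm.

\begin{definition}\label{def:reg}
Let $\cW$ be compact and convex. A \emph{uniform regularizer} is a lower semicontinuous convex function $\Omega:\cW\to[0,\infty)$ such that, for all $w,w'\in\cW$,
\[
\Omega\Big(\frac{w+w'}2\Big)\le\frac{\Omega(w)+\Omega(w')}2-\frac18\|w-w'\|_\infty^2 .
\]
\end{definition}

There are two basic examples, both verified in Appendix~\ref{app:cor}.
\begin{itemize}
\item \emph{Entropy.} For any finite class $\cW_0$, let $\cW$ be its convex hull and set
$\Omega(w)=\frac{B^2}4\min\{\KL(\nu\|\unif):w_\nu=w\}$.
\item \emph{Weight decay.} Take Hilbert space features with $\|\varphi(s,a)\|\le1$. Let $\cW$ consist of the nonnegative functions $\langle\theta,\varphi\rangle$ with $\|\theta\|\le B$, and set $\Omega(w)=\frac12\min\{\|\theta\|^2:\langle\theta,\varphi\rangle=w\}$.
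\end{itemize}

\begin{algorithm}[h]
\caption{Thresholded MIS}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} Data, classes $\cW,\cV$, uniform regularizer $\Omega$, parameter $\lambda$.
\State Compute $\hat w\in\arg\max_{w\in\cW}\min_{v\in\cV}\ \hat L_\sigma(w,v)-\lambda\Omega(w)$.
\State \textbf{Return:} $\hat\pi=\pi_u$, where $u=\big(\hat w-\frac1{8H}\big)_+$.
\end{algorithmic}
\end{algorithm}

The objective in Algorithm~\ref{alg:main} is concave in $w$, and the policy $\pi_w$ does not appear in it.

\subsection{Performance upper bound}

\begin{theorem}[Suboptimality of Algorithm~\ref{alg:main}]\label{thm:main}
Let $\epsilon>0$ be such that $\sup_{\cW\times\cV}|\hat L_\sigma-L_\sigma|\le\epsilon$ with probability at least $1-\delta$, and set $\lambda=1024H^2\epsilon$. Suppose that $w^\star_\sigma\in\cW$ and that $\cV$ contains an $\epsilon$-multiplier of $L_\sigma-\lambda\Omega$. Then, with probability at least $1-\delta$,
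\[
J^\star-J(\hat\pi)\le4096\,H^2\,\Omega(w^\star_\sigma)\,\epsilon .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\epsilon=7BH\sqrt{\iota/N}$ and $\lambda=1024H^2\epsilon$, and suppose that $\cV$ contains an $\epsilon$-multiplier. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\Roman*)]
\item With entropy regularization, $w^\star_\sigma\in\cW_0$ and $\iota\ge\log(4|\cW_0||\cV|/\delta)$,
\[
J^\star-J(\hat\pi)\lesssim B^3H^3\log|\cW_0|\,\sqrt{\iota/N}.
\]
\item With weight decay, $w^\star_\sigma\in\cW$ and $\iota\ge\log(4|\cV|/\delta)$, we have $J^\star-J(\hat\pi)\lesssim B^3H^3\sqrt{\iota/N}$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:main}. The dependence on $N$ is optimal. In a two-armed bandit with uniform data and $\cW_0=\{(2,0),(0,2)\}$, every critic is a multiplier, and the minimax suboptimality is of order $1/\sqrt N$.

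Let us explain where the rate comes from. The analysis of PRO-RL adds the estimation error of the weights to the regularization bias. Both must vanish, which forces $\lambda\gg1/\sqrt N$. Here the estimation error stays at $1/(8H)$. Thresholding makes it one-sided, so that $u\le w_\lambda$. Removing a small amount of weight at a state $s$ costs at most that amount times $V^\star(s)-V^{\hat\pi}(s)$. The total cost is thus a fraction of the suboptimality being bounded, and it can be moved to the other side of the inequality.

\section{Single-policy concentrability without restarts}\label{sec:std}

Without restarts, $w_\lambda(s)$ can be tiny at states that matter, and we need to control the \emph{relative} error of the weights. In this section $L=L_\rho$, $w^\star=w^\star_\rho$ and $T=\lceil H\log N\rceil$. Proofs are in Appendix~\ref{app:std}.

\subsection{Finite-dimensional weight classes}

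Let $\cW$ be compact and convex with affine dimension $k\ge1$. Let $\Omega$ be a $k$-self-concordant barrier for $\cW$ (Lemma~\ref{lem:barrier}). Compute
\[
\hat w\in\arg\max_{w\in\cW}\min_{v\in\cV}\ \hat L(w,v)-\lambda\Omega(w)
\]
and return $\hat\pi=\pi_{\hat w}$.

\begin{theorem}\label{thm:lin}
Let $\iota\ge\log(4\cdot5^k|\cV|/\delta)$, $\epsilon=15BH\sqrt{\iota/N}$ and $\lambda=72T^2\epsilon$. Suppose that $w^\star\in\cW$ and that $\cV$ contains a multiplier of $L-\lambda\Omega$. Then, with probability at least $1-\delta$,
\[
J^\star-J(\hat\pi)\lesssim kBH^3(\log N)^2\sqrt{\iota/N}.
\]
\end{theorem}

\subsection{Arbitrary weight classes}

For a finite class $\cW_0$, a distribution $\nu\in\Delta(\cW_0)$ and a sample $z$, define
\begin{align*}
f(\nu,v;z)={}&(1-\gamma)v(s^0)+w_\nu(s,a)\big(r+\gamma v(s')-v(s)\big)-\lambda\KL(\nu\|\unif)\\
&+\lambda\log\big(w_\nu(s,a)+\lambda\big)+\frac{\lambda}{H^2}\big(v(s^0)^2+v(s)^2+v(s')^2\big).
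\end{align*}
Compute $\hat\nu\in\arg\max_\nu\min_{v\in\cV}\hE f(\nu,v;z)$ and return $\hat\pi=\pi_{w_{\hat\nu}}$.

\begin{theorem}\label{thm:gen}
Let $\iota\ge\log(4|\cW_0||\cV|/\delta)$, $\epsilon=BH\sqrt{\iota/N}$ and $\lambda=(BT^3\epsilon^4)^{1/5}$. Suppose that $w^\star\in\cW_0$ and that $\cV$ contains a multiplier of $\E f$. Then, with probability at least $1-\delta$,
\[
J^\star-J(\hat\pi)\lesssim BH^{12/5}(\log N)^{3/5}\log(N|\cW_0|)\,(\iota/N)^{2/5}.
\]
\end{theorem}

Each regularizer has its own role. The quadratic term is the variational form of a quadratic penalty on flow violations, in the spirit of \citet{y20} and \citet{r22}. It reduces the estimation error of $\nu$, in KL divergence, to order $c=\epsilon^2/\lambda^2$. The entropy confines large relative errors to pairs $(s,a)$ with weight of order $c$. The logarithm confines them to a set of $\mu$-measure of order $c$. They therefore cost order $c^2$, which we balance against the bias $\lambda$.

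\section{The limits of intrinsic realizability}\label{sec:lower}

\subsection{Performance lower bound}

An \emph{instance} is a pair $I=(M,\mu)$. In this section $\mu$ is always the occupancy of the uniform policy. We call $I$ a \emph{splitting} of $\bar I$ along a surjection $\phi:\cS\to\bar\cS$ if they share $\cA$ and $\gamma$, and some positive function $q$, summing to one on each fiber of $\phi$, satisfies
\begin{align*}
\rho(s)&=\bar\rho(\phi(s))\,q(s), & P(s'|s,a)&=\bar P(\phi(s')|\phi(s),a)\,q(s'),\\
\mu(s,a)&=\bar\mu(\phi(s),a)\,q(s), & R(s,a)&=\bar R(\phi(s),a).
\end{align*}
Splitting attaches to each state a random label that affects neither rewards nor transitions.

\begin{definition}[Intrinsic targets]
A \emph{target rule} $\Phi$ assigns to each instance $I$ a nonempty set $\Phi(I)$ of functions on $\cS\times\cA$, with arbitrary range. A class \emph{realizes} $\Phi$ on $I$ if it meets $\Phi(I)$. The rule is \emph{intrinsic} if $g\in\Phi(\bar I)$ implies $g(\phi(\cdot),\cdot)\in\Phi(I)$ for every splitting.
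\end{definition}

Bellman equations and flow equations are preserved under composition with $\phi$. Hence $V^\star$, $Q^\star$ and the optimal weights are intrinsic. So are the soft optimal values and weights at any temperature, and the saddle points of PRO-RL for any behavior regularizer. Because the range is arbitrary, one rule can list all of these at once, for all regularization strengths. Our multiplier falls outside the definition, since $\cW$ may use the labels.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $N$, $\gamma\in(0,1)$ and an intrinsic rule $\Phi$, which may depend on both. Let $\ell=\lceil\log_2(128N)\rceil$ and $m=\lceil(1024N\ell)^{1/3}\rceil$. There are a finite family of instances with two actions and a common state space, and a class $\cF$ with $|\cF|\le2m+1$, such that:
\begin{enumerate}[label=(\Roman*)]
\item On every instance, $\cF$ realizes $\Phi$, $C^\star\le2$ and $C^\star_\sigma\le2+(\ell+1)/H$.
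\item Every algorithm that observes $2N$ trajectories of the uniform policy satisfies, on some instance,
\[
\E\big[J^\star-J(\hat\pi)\big]\ge\frac{(1-\gamma)\gamma^\ell}{32m}.
\]
\end{enumerate}
\end{theorem}

The dataset of Section~2 can be generated from $2N$ trajectories, so the bound applies to it as well. Taking $H=\ell+1$ gives a lower bound of order $N^{-1/3}(\log N)^{-4/3}$. Both coverage coefficients are then at most $3$, while $H$ and $\log|\cF|$ are $O(\log N)$. This rules out every bound of the form $\mathrm{poly}(H,C^\star_\sigma,\log|\cF|)\,N^{-\beta}$ with $\beta>1/3$. It also rules out $\beta=1/2$ for each fixed $\gamma\ge0.9$.

\paragraph{The instances.}
Let $\cA=\{0,1\}$ and let $\cX$ be a large finite set of identifiers. There is an absorbing state $\perp$ with reward zero. Every other state is a tuple $(h,i,x,y,b)$, consisting of
\begin{itemize}[nosep]
\item a layer $h\in\{0,\dots,\ell\}$, a region $i\in[m]$ and an identifier $x\in\cX$;
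\item a register $y=(y_0,\dots,y_{\ell-1})\in\{0,1\}^\ell$;
\item a hint $b\in\{0,1\}$, which in layer $\ell$ may also be the symbol ``?''.
\end{itemize}
An episode starts at $\perp$ with probability $1/2$, and otherwise in layer $0$ with $(i,x,y)$ uniform. In layer $h<\ell$, action $a$ replaces $y_h$ by $y_h\oplus a$ and leads to layer $h+1$, with $i$ and $x$ unchanged. Layer $\ell$ leads to $\perp$. Hints and rewards depend on the type of the region.

In an \emph{ordinary} region, every hint is a fresh fair bit. Before layer $\ell$, rewards are Bernoulli with mean $\frac12+\frac1m\mathbf 1\{a=b\}$. In layer $\ell$ the reward is $\mathbf 1\{a=b\}$. States with hint ``?'' are unreachable.

A \emph{trap} has an answer $\theta\in\{0,1\}$ and a key $K:\cX\to\{0,1\}^\ell$. Before layer $\ell$, rewards are Bernoulli with mean $\frac12$ and the hint is $b=y_h\oplus K_h(x)$. In layer $\ell$ the hint is a fresh fair bit, except that the value $\theta$ is displayed as ``?'' when $y=K(x)$. The final reward is $\mathbf 1\{a=b\}$, with ``?'' read as $\theta$.

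In instance $I_0$ all regions are ordinary. In $I_{j,\theta,K}$, region $j$ is a trap and the others are ordinary.

In a trap, the final register equals $K(x)$ exactly when all $\ell$ hints are followed. The uniform policy almost never does this, so the data do not reveal $\theta$. A learner that ignores hints loses about $1/m$ in every ordinary region. A learner that follows them loses a constant in the one trap, which it cannot locate. Appendix~\ref{app:lower} gives the proof, after an arbitrarily small perturbation of the hints.

\subsection{Example: one multiplier versus all-policy realizability}

The same construction shows that our assumption can be far less demanding than completeness. Take a single region, and let it be a trap. Consider six policies. Before layer $\ell$, each one plays $b$ throughout, plays $1-b$ throughout, or plays uniformly. In layer $\ell$ it plays $b$, with a fixed guess of $0$ or $1$ at ``?''. At $\perp$ it is uniform. Let $\bar w=d^{\unif}_\sigma/\mu$, which depends only on the layer. Let $\cW_0$ contain the six weights $2\bar w(s)\pi(a|s)$.

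This class contains $w^\star_\sigma$, given by uniform play with the correct guess. The uniform mixture of the class has $\Omega=0$. It is the exact weight of uniform play with a random guess, whose suboptimality is at most $2^{-\ell}$. Hence $G(v)\ge J^\star_\sigma-2^{-\ell}$ for all $v$. Also $G(V^\star)\le J^\star_\sigma$, because $e_{V^\star}\le0$.

So $V^\star$, which depends only on the layer, is a $2^{-\ell}$-multiplier. Corollary~\ref{cor:main} applies to all $(\theta,K)$ with the same class $\cV=\{V^\star\}$.

In contrast, consider the policy that follows the hints and guesses wrongly, and keys whose last coordinate is zero. At a reachable state in layer $\ell-1$, this policy is suboptimal exactly when $y$ and $K(x)$ agree in their first $\ell-1$ coordinates. A class containing its value function for all keys therefore has at least $2^{(\ell-1)|\cX|}$ elements.

\section{Discussion}

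A critic need not witness the flow violations of every candidate weight. It is enough that one critic pins down the population solution pointwise, to constant accuracy. This gives the optimal rate from two realizable functions, and Theorem~\ref{thm:lower} shows that no choice of intrinsic targets can do the same.

The main remaining case is arbitrary classes without restarts, where our exponent is $2/5$. We have not optimized the other parameters. Compared with CORAL, Corollary~\ref{cor:main}(I) has a higher power of $B$ and an extra factor $\log|\cW_0|$. The multiplier can change when $\cW$ is enlarged. Finally, although all our programs are convex, the entropic ones have $|\cW_0|$ variables, and we claim no running time polynomial in $\log|\cW_0|$.

\appendix

\section{Related work}

\subsection{Offline RL under realizability}

The idea of assuming realizability of the saddle point of a regularized program is due to \citet{z22}. Their program ranges over all weights, whereas ours is restricted to $\cW$ and regularized within it. They also analyze unregularized MIS when the state occupancies of all policies are covered. \citet{xj21} need only $Q^\star$, under a condition stronger than all-policy concentrability, and \citet{m23} uses an additional covering distribution. For evaluating a fixed policy, \citet{vk26} show that a realizable occupancy ratio suffices.

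\subsection{Sources of the techniques}

That strongly convex regularization gives pointwise stability is classical \citep{be02}. \citet{fms04} combine exponentially weighted averaging with a threshold in classification. Restart distributions go back to \citet{kl02}.

Hiding structure in a large state space to defeat realizability is the method of \citet{f22}, extended to trajectories by \citet{j24}. The lower bound closest to ours is that of \citet{l26}, in which a small reward gap conceals a large loss under $Q^\star$-approximation. Our construction uses this mechanism too. It places all the hidden structure in labels that no intrinsic target can see.

\section{Proofs for general function classes}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following lemma, proved at the end of this subsection.

\begin{lemma}[One-sided errors cost a constant factor]\label{lem:thr}
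If $0\le u\le w\le u+\frac1{4H}$ pointwise and $\pi=\pi_u$, then
\[
J^\star_\sigma-J_\sigma(\pi)\le2\big(J^\star_\sigma-L_\sigma(w,V^\pi)\big).
\]
\end{lemma}

Let $F=L_\sigma-\lambda\Omega$ and $\hat F=\hat L_\sigma-\lambda\Omega$. Let $(w_\lambda,v_\lambda)$ satisfy \eqref{eq:saddle}, and put $F^\star=F(w_\lambda,v_\lambda)=\min_{\Vall}G$. We work on the event that $|\hat F-F|\le\epsilon$ on $\cW\times\cV$.

\paragraph{Step 1: The population solution passes every critic.}
For all $v\in\Vall$, nonnegativity of $\Omega$, \eqref{eq:saddle} and \eqref{eq:id} give
\begin{equation}\label{eq:bias}
L_\sigma(w_\lambda,v)\ge F(w_\lambda,v)\ge F(w^\star_\sigma,v_\lambda)=J^\star_\sigma-\lambda\Omega(w^\star_\sigma).
\end{equation}

\paragraph{Step 2: One critic gives pointwise stability.}
Let $v'\in\cV$ be an $\epsilon$-multiplier. The definition of $\hat w$ and \eqref{eq:saddle} give
\begin{equation}\label{eq:chain}
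F(\hat w,v')\ge\min_{v\in\cV}\hat F(\hat w,v)-\epsilon\ge\min_{v\in\cV}\hat F(w_\lambda,v)-\epsilon\ge F^\star-2\epsilon .
\end{equation}
Also $F(w_\lambda,v')\ge F^\star$. Since $L_\sigma$ is affine in $w$, Definition~\ref{def:reg} yields
\[
F^\star+\epsilon\ge G(v')\ge F\Big(\frac{\hat w+w_\lambda}2,v'\Big)\ge F^\star-\epsilon+\frac\lambda8\|\hat w-w_\lambda\|_\infty^2 .
\]
Therefore $\|\hat w-w_\lambda\|_\infty\le\sqrt{16\epsilon/\lambda}=\frac1{8H}$.

\paragraph{Step 3: Thresholding.}
Since $w_\lambda\ge0$, the weight $u=(\hat w-\frac1{8H})_+$ satisfies $0\le u\le w_\lambda\le u+\frac1{4H}$. Apply Lemma~\ref{lem:thr} with $w=w_\lambda$, and then \eqref{eq:bias} with $v=V^{\hat\pi}$. This function lies in $\Vall$ and need not lie in $\cV$. Using $\rho\le2\sigma$ and $V^\star\ge V^{\hat\pi}$, we get
\[
J^\star-J(\hat\pi)\le2\big(J^\star_\sigma-J_\sigma(\hat\pi)\big)\le4\lambda\Omega(w^\star_\sigma).
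\]
Substituting $\lambda=1024H^2\epsilon$ proves the theorem.\qed

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Let $\Gamma=V^\star-V^\pi\ge0$. Then $Q^\pi(s,a)-V^\pi(s)\le\Gamma(s)$ for every $a$. By \eqref{eq:id} applied to $u$,
\[
L_\sigma(w,V^\pi)=J_\sigma(\pi)+\E_\mu\big[(w-u)(Q^\pi-V^\pi)\big]\le J_\sigma(\pi)+\frac{\E_\mu[\Gamma]}{4H}.
\]
Since $\mu\le2\sigma$, the last term is at most $\E_\sigma[\Gamma]/(2H)=\frac12(J^\star_\sigma-J_\sigma(\pi))$. Rearranging proves the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

For $v\in\Vall$ we have $|r+\gamma v(s')-v(s)|\le1+\gamma H+H=2H$. Each summand of $\hat L_\sigma$ or $\hat L_\rho$ is thus bounded by $3BH$. By Hoeffding's inequality, any variable with $|X|\le3BH$ satisfies
\begin{equation}\label{eq:hoef}
|\hE X-\E X|\le5BH\sqrt{\iota/N}\qquad\text{with probability at least }1-2e^{-\iota}.
\end{equation}
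In both examples $\Omega$ is the minimum of a continuous convex function over the fibers of a linear map on a compact convex set. It is therefore convex and lower semicontinuous.

\emph{Part (I).} By Pinsker's inequality, $\KL(\cdot\|\unif)$ is $1$-strongly convex in $\ell_1$. Moreover, $\|w_\nu-w_{\nu'}\|_\infty\le\frac B2\|\nu-\nu'\|_1$. Applying these facts to minimizing representations of $w$ and $w'$ verifies Definition~\ref{def:reg}. A point mass gives $\Omega(w^\star_\sigma)\le\frac{B^2}4\log|\cW_0|$. Since $\hat L_\sigma-L_\sigma$ is affine in $w$, it suffices to bound it on $\cW_0\times\cV$. This follows from \eqref{eq:hoef} and a union bound.

\emph{Part (II).} Definition~\ref{def:reg} follows from the parallelogram law and $\|\langle\theta,\varphi\rangle\|_\infty\le\|\theta\|$. Also $\Omega\le B^2/2$. Fix $v$ and let $Y=\varphi(s,a)(r+\gamma v(s')-v(s))$, so that $\|Y\|\le2H$. Then $\E\|\hE Y-\E Y\|\le2H/\sqrt N$. McDiarmid's inequality gives $\|\hE Y-\E Y\|\le5H\sqrt{\iota/N}$ with probability at least $1-e^{-\iota}$. The first term of $\hat L_\sigma$ deviates by at most $\sqrt{2\iota/N}$ with probability at least $1-2e^{-\iota}$. A union bound over $\cV$ gives the deviation bound $\epsilon$.

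In both cases, Theorem~\ref{thm:main} now gives the result.\qed

\section{Proofs for concentrability without restarts}\label{app:std}

Let $\eta=1/(3T)\le1/3$. The function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$. Taylor expansion at $1$ then shows that
\begin{equation}\label{eq:psi}
\psi(x)>\eta^2/4\qquad\text{whenever }|x-1|\ge\eta .
\end{equation}
Both theorems rest on the next lemma, proved in Appendix~\ref{app:rel}.

\begin{lemma}[Relative errors cost a constant factor]\label{lem:rel}
Let $w,\hat w,g\ge0$ satisfy $|\hat w-w|\le\eta w+g$ pointwise. Suppose that $L(w,v)\ge J^\star-\xi$ for all $v\in\Vall$. Then
\[
J^\star-J(\pi_{\hat w})\le3\big((H+1)\xi+3H\,\E_\mu[g]+1/N\big).
\]
If $g=0$, then $J^\star-J(\pi_{\hat w})\le3(\xi+1/N)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lin}}

The set $\cW-\cW$ is a symmetric convex body of dimension $k$. It has a $\frac12$-net of size at most $5^k$ in its own norm. The supremum of a linear functional over the body is at most twice its largest absolute value on the net. For each $v\in\cV$, apply \eqref{eq:hoef} to $\hat L(w^\star,v)$, and to the linear part of $\hat L(\cdot,v)$ at each net point. With probability at least $1-\delta$, this gives $|\hat L-L|\le\epsilon$ on $\cW\times\cV$.

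Let $F=L-\lambda\Omega$, with saddle point $(w_\lambda,v_\lambda)$ and $v_\lambda\in\cV$. The point $w_\lambda$ maximizes $F(\cdot,v_\lambda)$ and lies in the relative interior of $\cW$. Hence
\begin{equation}\label{eq:foc}
L(w,v_\lambda)-L(w_\lambda,v_\lambda)=\lambda\langle\nabla\Omega(w_\lambda),w-w_\lambda\rangle\qquad\text{for all }w\in\cW .
\end{equation}
Take $w=w^\star$ and use Lemma~\ref{lem:barrier}(c), \eqref{eq:id} and \eqref{eq:saddle}. This gives $L(w_\lambda,v)\ge L(w_\lambda,v_\lambda)\ge J^\star-\lambda k$ for all $v\in\Vall$.

Next, \eqref{eq:chain} holds with $v'=v_\lambda$. Together with \eqref{eq:foc} and Lemma~\ref{lem:barrier}(b), it gives
\[
\lambda\,\psi\big(1+\|\hat w-w_\lambda\|_{w_\lambda}\big)\le F(w_\lambda,v_\lambda)-F(\hat w,v_\lambda)\le2\epsilon=\lambda\eta^2/4 .
\]
By \eqref{eq:psi}, $\|\hat w-w_\lambda\|_{w_\lambda}\le\eta$. By Lemma~\ref{lem:barrier}(a), both functions $w_\lambda\pm(\hat w-w_\lambda)/\eta$ lie in $\cW$ and so are nonnegative. Thus $|\hat w-w_\lambda|\le\eta w_\lambda$ pointwise. Lemma~\ref{lem:rel} with $g=0$ bounds the suboptimality by $3(\lambda k+1/N)$.\qed

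\subsection{Proof of Theorem~\ref{thm:gen}}

We show that the suboptimality is $\lesssim H\lambda\log(N|\cW_0|)$, which is the stated bound. We may assume $\lambda\le1$. Then $B/\sqrt N\le\epsilon\le\lambda$.

Let $F=\E f$ and $\hat F=\hE f$. Let $(\nu_\lambda,v_\lambda)$ be a saddle point of $F$ with $v_\lambda\in\cV$. Write $w_\lambda=w_{\nu_\lambda}$, $\hat w=w_{\hat\nu}$ and $c=\epsilon^2/\lambda^2$.

\paragraph{Step 1: Bias.}
Apply \eqref{eq:saddle} with the point mass at $w^\star$. For every $v\in\Vall$,
\[
L(w_\lambda,v)+\lambda\log(B+\lambda)+3\lambda\ge F(\nu_\lambda,v)\ge J^\star-\lambda\log|\cW_0|+\lambda\log\lambda .
\]
So $L(w_\lambda,v)\ge J^\star-\xi$, where
\[
\xi=\lambda\big(\log|\cW_0|+\log(1+B/\lambda)+3\big)\lesssim\lambda\log(N|\cW_0|).
\]

\paragraph{Step 2: No critic does much better than $v_\lambda$ on the sample.}
Fix $v\in\cV$. Put $D=v-v_\lambda$ and $\|D\|^2=\E[D(s^0)^2+D(s)^2+D(s')^2]$. Let $X=f(\nu_\lambda,v_\lambda;z)-f(\nu_\lambda,v;z)$.

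The function $F(\nu_\lambda,\cdot)$ is an affine function plus $\lambda\|\cdot\|^2/H^2$, and $v_\lambda$ minimizes it over the convex set $\Vall$. Hence $\E X\le-\lambda\|D\|^2/H^2$. Moreover,
\[
|X|\le3B\big(|D(s^0)|+|D(s)|+|D(s')|\big),
\]
so $|X|\le18BH$ and $\E X^2\le27B^2\|D\|^2$. By Bernstein's inequality, with probability at least $1-|\cV|e^{-\iota}$, every $v\in\cV$ satisfies
\[
\hE X\le-\frac{\lambda\|D\|^2}{H^2}+C_1\Big(B\|D\|\sqrt{\frac\iota N}+\frac{BH\iota}N\Big)\le C_2\frac{\epsilon^2}\lambda=C_2\lambda c,
\]
where $C_1,C_2$ are absolute constants. Since $v_\lambda\in\cV$, the definition of $\hat\nu$ gives
\begin{equation}\label{eq:fast}
\hat F(\hat\nu,v_\lambda)\ge\min_{v\in\cV}\hat F(\nu_\lambda,v)\ge\hat F(\nu_\lambda,v_\lambda)-C_2\lambda c .
\end{equation}

\paragraph{Step 3: Stability.}
The entropy has infinite slope at the boundary of the simplex, while the other terms have bounded gradients. So $\nu_\lambda$ is interior and $\langle\nabla F,\hat\nu-\nu_\lambda\rangle=0$. Here gradients are in $\nu$ and are evaluated at $(\nu_\lambda,v_\lambda)$. We have the exact expansion
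\[
\hat F(\hat\nu,v_\lambda)-\hat F(\nu_\lambda,v_\lambda)=\langle\nabla\hat F-\nabla F,\hat\nu-\nu_\lambda\rangle-\lambda\KL(\hat\nu\|\nu_\lambda)-\lambda\,\hE\,\psi\Big(\frac{\hat w+\lambda}{w_\lambda+\lambda}\Big).
\]
The coordinate of $\nabla\hat F-\nabla F$ at $w\in\cW_0$ is the centered sample average of
\[
w(s,a)\Big(r+\gamma v_\lambda(s')-v_\lambda(s)+\frac\lambda{w_\lambda(s,a)+\lambda}\Big),
\]
which is bounded by $3BH$. By \eqref{eq:hoef}, $\|\nabla\hat F-\nabla F\|_\infty\le5\epsilon$ with probability at least $1-2|\cW_0|e^{-\iota}$. By Pinsker's inequality, the inner product in the expansion is then at most
\[
5\epsilon\sqrt{2\KL(\hat\nu\|\nu_\lambda)}\le\tfrac\lambda2\KL(\hat\nu\|\nu_\lambda)+25\lambda c .
\]
Combining this with \eqref{eq:fast} gives
\begin{equation}\label{eq:two}
\KL(\hat\nu\|\nu_\lambda)\lesssim c,\qquad\qquad\hE\,\psi\Big(\frac{\hat w+\lambda}{w_\lambda+\lambda}\Big)\lesssim c .
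\end{equation}

\paragraph{Step 4: The two bounds multiply.}
Define $g_\nu=\big(|w_\nu-w_\lambda|-\eta(w_\lambda+\lambda)\big)_+$ and $\tau^2=B\,\KL(\hat\nu\|\nu_\lambda)$. At every $(s,a)$, the reverse triangle inequality in $\ell_2(\cW_0)$ gives
\[
\big(\sqrt{\hat w}-\sqrt{w_\lambda}\big)^2\le B\sum_{w\in\cW_0}\big(\sqrt{\hat\nu(w)}-\sqrt{\nu_\lambda(w)}\big)^2\le\tau^2 .
\]
Thus $|\hat w-w_\lambda|\le2\tau\sqrt{w_\lambda}+\tau^2\le\eta w_\lambda+2\tau^2/\eta$. The first bound in \eqref{eq:two} now gives $\|g_{\hat\nu}\|_\infty\lesssim Bc/\eta$.

By \eqref{eq:psi} and the second bound in \eqref{eq:two}, the fraction of samples with $g_{\hat\nu}>0$ is $\lesssim c/\eta^2$. By the choice of $\lambda$,
\[
\hE g_{\hat\nu}\lesssim Bc^2/\eta^3=27BT^3\epsilon^4/\lambda^4=27\lambda .
\]

It remains to pass from the sample to $\mu$. The value $g_\nu(s,a)\in[0,B]$ is a $1$-Lipschitz function of $w_\nu(s,a)$. By the contraction and finite-class lemmas \citep[Chapter~26]{sb14}, the class $\{g_\nu\}$ has Rademacher complexity at most $B\sqrt{2\log|\cW_0|/N}$. Symmetrization and McDiarmid's inequality then give $\sup_\nu(\E g_\nu-\hE g_\nu)\lesssim\epsilon\le\lambda$ with probability at least $1-e^{-\iota}$. Hence $\E_\mu[g_{\hat\nu}]\lesssim\lambda$.

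The three failure probabilities sum to at most $\delta$. Lemma~\ref{lem:rel}, applied with $w=w_\lambda$ and $g=g_{\hat\nu}+\eta\lambda$, completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:rel}}\label{app:rel}

Let $\pi=\pi_w$ and $\hat\pi=\pi_{\hat w}$. Let $\kappa=\frac{1+\eta}{1-\eta}\le1+\frac1T$, and define
\[
\chi(s)=\sum_a\big(\hat\pi(a|s)-\kappa\pi(a|s)\big)_+\in[0,1].
\]
Put $\Gamma=V^\star-V^{\hat\pi}$. Then $\Gamma(s)$ is the average under $\hat\pi(\cdot|s)$ of
\[
V^\star(s)-Q^{\hat\pi}(s,a)=\gap(s,a)+\gamma(P\Gamma)(s,a)\in[0,H].
\]
It follows that
\[
\Gamma(s)\le H\chi(s)+\kappa\sum_a\pi(a|s)\big(\gap(s,a)+\gamma(P\Gamma)(s,a)\big).
\]
Iterate this $T$ times, and use $\kappa^T\le3$, $\gamma^T\le1/N$ and $\Gamma\le H$. By \eqref{eq:pdl} and \eqref{eq:id}, $\E_{d^\pi}[\gap]=J^\star-L(w,V^\pi)\le\xi$. We obtain
\begin{equation}\label{eq:unroll}
J^\star-J(\hat\pi)\le3\big(\xi+H\,\E_{d^\pi}[\chi]+1/N\big).
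\end{equation}

Fix $s$, let $A$ be the set of actions with $\hat\pi(a|s)>\kappa\pi(a|s)$, and let $g(s)=\sum_a\mu(a|s)g(s,a)$. The hypothesis on $\hat w$ gives
\[
(1-\eta)w(s)\hat\pi(A|s)-g(s)\le\hat w(s)\hat\pi(A|s)\le(1+\eta)w(s)\pi(A|s)+g(s).
\]
So $w(s)\chi(s)\le2g(s)/(1-\eta)\le3g(s)$.

If $g=0$, then $\chi$ vanishes wherever $w(s)>0$. Elsewhere both policies are uniform, so $\chi=0$ everywhere. The second claim follows from \eqref{eq:unroll}.

In general, let $U\in[0,H]^\cS$ be the value function of $\pi$ for the reward $\chi$. Then $V^\star-U\in\Vall$, and the Bellman equation for $U$ gives
\[
J^\star-\xi\le L(w,V^\star-U)=J^\star-\E_{d^\pi}[\chi]-\E_\mu[w\,\gap]+\E_\mu[w\chi].
\]
Hence $\E_{d^\pi}[\chi]\le\xi+3\E_\mu[g]$. Substituting into \eqref{eq:unroll} proves the first claim.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: Realizability.}
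Define $\phi_{j,\theta}$ to be the identity outside region $j$. Inside region $j$, it deletes the hint before layer $\ell$, and it replaces ``?'' by $\theta$ in layer $\ell$.

The image states form an instance $\bar I_{j,\theta}$ that does not depend on $K$. In its region $j$, the register evolves as described, early rewards are fair coins, and the last hint is a fair bit. The key affects only the distribution $q_K$ of the hint within each fiber of $\phi_{j,\theta}$.

A splitting requires a positive $q$, so we perturb the instances. With probability $\zeta>0$, independently at each step, the state is drawn uniformly from its fiber instead of from $q_K$. Then $I_{j,\theta,K}$ is a splitting of $\bar I_{j,\theta}$ along $\phi_{j,\theta}$ for every $K$.

Choose one element of each $\Phi(\bar I_{j,\theta})$ and compose it with $\phi_{j,\theta}$. Add one element of $\Phi(I_0)$. The resulting class $\cF$ has at most $2m+1$ elements and realizes $\Phi$ on every instance.

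\paragraph{Step 2: Coverage.}
Let $\pi^\star$ follow the hint in ordinary regions and in layer $\ell$, reading ``?'' as $\theta$ in a trap. Let it be uniform elsewhere. This policy is optimal. It keeps the register uniform and independent of $(i,x)$, so its state distribution in each layer is that of the uniform policy. Hence $C^\star\le2$.

The mass of layer $h$ under $\mu$ is proportional to $\gamma^h$. Summing over the starting layer gives $d^{\pi^\star}_\mu(s)=\frac{h+1}H\mu(s)$ in layer $h$. Also $\mu(\perp)\ge\frac12$. Hence $C^\star_\sigma\le2+(\ell+1)/H$.

\paragraph{Step 3: Indistinguishability.}
Fix $(j,\theta)$ and consider the following experiment. Draw $K$ uniformly, draw the $2N$ trajectories, and compute $\hat\pi$. Then run $\hat\pi$ for one test episode, conditioned to start in region $j$.

Choose $|\cX|$ large and $\zeta$ small so that, with probability at least $63/64$, all episodes have distinct identifiers and the perturbation is never used. Keys at distinct identifiers are independent. The experiment is therefore within total variation $1/64$ of an \emph{ideal} one, in which $\zeta=0$ and each episode has a fresh uniform key. In the ideal experiment, the hints before layer $\ell$ are fresh fair bits, as in an ordinary region.

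Let $\mathbb P_{j,\theta}$ be the law of the ideal data and $\mathbb P_0$ the law of the data in $I_0$. Let $\mathbb P'$ be obtained from $\mathbb P_0$ by making the early rewards in region $j$ fair.

The laws $\mathbb P'$ and $\mathbb P_{j,\theta}$ can be coupled to agree unless some episode follows all $\ell$ hints. This has probability at most $2N2^{-\ell}\le1/64$. Next, the expected number of early steps in region $j$ with $a=b$ is $N\ell/(2m)$. Each such step contributes at most $4/m^2$ to $\KL(\mathbb P_0\|\mathbb P')$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb P_0,\mathbb P_{j,\theta})\le\sqrt{N\ell/m^3}+\tfrac1{64}\le\tfrac3{64}.
\end{equation}

\paragraph{Step 4: Suboptimality.}
Let $p_i(\pi)$ be the probability that $\pi$ follows all $\ell$ early hints in an episode of $I_0$ started in region $i$. Write $\E_0$ for expectation under $\mathbb P_0$ and the algorithm's randomness.

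Suppose first that $\E_0\,p_i(\hat\pi)\le\frac12$ for all $i$. In $I_0$, each departure from an early hint has gap $1/m$. An episode starts outside $\perp$ with probability $\frac12$. By \eqref{eq:pdl}, the expected suboptimality in $I_0$ is at least $(1-\gamma)\gamma^\ell/(4m)$.

Otherwise, $\E_0\,p_j(\hat\pi)>\frac12$ for some $j$. Let $\beta_\theta(\pi)$ be the probability that an ideal test episode with answer $\theta$ displays ``?'' and $\pi$ plays $1-\theta$ there. Once all hints are followed, ``?'' appears with probability $\frac12$. The law of the history up to that point does not depend on $\theta$. Hence
\[
\beta_0(\pi)+\beta_1(\pi)=p_j(\pi)/2,
\]
and some $\theta$ has $\E_0\,\beta_\theta(\hat\pi)>\frac18$.

By Step~3 and \eqref{eq:tv}, this error occurs in the real experiment with probability at least $\frac18-\frac3{64}-\frac1{64}=\frac1{16}$. Its gap is $1$, and an episode starts in region $j$ with probability $1/(2m)$. By \eqref{eq:pdl}, the expected suboptimality averaged over $K$ is at least $(1-\gamma)\gamma^\ell/(32m)$. Some key attains at least this average.\qed

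\section{Auxiliary results}

\begin{lemma}[Self-concordant barriers]\label{lem:barrier}
Every compact convex set $\cW$ of affine dimension $k\ge1$ has a $k$-self-concordant barrier $\Omega$ \citep{ly21}. It is smooth and convex on the relative interior, and tends to $+\infty$ at the relative boundary. Write $\|h\|_w^2=\langle h,\nabla^2\Omega(w)h\rangle$ for $h$ parallel to $\cW$. For $w$ in the relative interior \citep[Theorems~4.1.5, 4.1.7 and 4.2.4]{n04}:
\begin{enumerate}[label=(\alph*)]
\item $w+h\in\cW$ whenever $\|h\|_w\le1$;
\item $\Omega(w')\ge\Omega(w)+\langle\nabla\Omega(w),w'-w\rangle+\psi(1+\|w'-w\|_w)$ for all $w'\in\cW$;
\item $\langle\nabla\Omega(w),w'-w\rangle\le k$ for all $w'\in\cW$.
\end{enumerate}
\end{lemma}

\end{document}
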